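# Adaptive Generalized Fused-Lasso: An Exact Oracle Criterion in Fixed Dimension and Its Extension to Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Generalized Fused-Lasso is known to have oracle properties when the number $p$ of covariates is fixed and the information matrix, divided by $n$, has a positive definite limit. We let the eigenvalues of this matrix grow at unrelated rates. We keep only regularity conditions for maximum likelihood and the detectability of the non-zero contrasts. For fixed $p$, in linear and logistic models, we give a deterministic criterion that is necessary and sufficient for the oracle properties. It covers every graph, every weight exponent $\gamma$ and every deterministic tuning. For growing $p<n$, a version of the criterion is sufficient up to logarithmic factors. In Gaussian models with $\gamma\le1$, this version is also necessary up to a logarithmic factor if the oracle properties are to survive constant-factor changes of the tuning on each edge.

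For fixed $p$ and a largest eigenvalue of order $n$, it suffices that the smallest grow faster than $n^{1/(1+\gamma)}$. This order is sharp in the worst case over designs, for every graph with $p\ge4$, even with data-driven tuning. For fixed $p$ and $\gamma=1$, iterating the relaxed estimator removes the restriction. In Joint Modeling with a fixed number of strata and $\gamma=1$, the clique is the only connected graph that tolerates every imbalance between diverging stratum sizes.

## 1 Introduction

In many regression problems, only some of the $p$ covariates are expected to matter, and some are expected to have equal effects. The Lasso (Tibshirani, 1996) exploits the first kind of structure through the penalty $\lambda\sum_j|\beta_j|$. Zou (2006) weighted its terms by $|\tilde\beta_j|^{-\gamma}$, where $\tilde\beta$ is an initial estimate, and obtained oracle properties: the model is selected consistently, and its coefficients are estimated as well as if it were known. The Fused-Lasso (Tibshirani et al., 2005) exploits the second kind of structure by penalizing successive differences. Höfling et al. (2010) replaced these by the differences $|\beta_j-\beta_\ell|$ along the edges of a graph.

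Viallon et al. (2013, Theorem 3; see also 2016) proved oracle properties for the adaptive version of this graph penalty. They assume that $p$ is fixed, that the information matrix divided by $n$ has a positive definite limit, and that $n^{(1-\gamma)/2}\ll\lambda\ll\sqrt n$. Their design assumption excludes nearly collinear covariates. In their Joint Modeling application, it also excludes strata whose sizes have different orders.

Other work gives sufficient conditions for growing $p$. Examples are Zou and Zhang (2009) for the adaptive Elastic-Net, Zhu et al. (2013) and Ke et al. (2015) for non-convex fusion penalties, and Yoshida et al. (2026) for graph fusion in extreme value models. Hejný et al. (2024) compute the limiting probability of pattern recovery for non-adaptive polyhedral penalties, under a positive definite limit.

Less is known for ill-conditioned designs. Knight (2008) studied limit laws of shrinkage estimators under near singularity, and Qian and Yang (2013) adjusted the adaptive weights for collinearity. The work closest to ours is that of Lee et al. (2022). They found that the adaptive Lasso may retain inactive cointegrated regressors, and that a second round removes them. To our knowledge, the designs on which the Adaptive Generalized Fused-Lasso has oracle properties have not been characterized.

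In this work we give such a characterization for fixed $p$. Section 2 describes the estimator. Section 3 states the criterion, extends it to growing $p$, and derives a sharp eigenvalue threshold. Section 4 applies it to unbalanced strata. Proofs are gathered in the Appendix.

## 2 The Adaptive Generalized Fused-Lasso under a general design

### 2.1 Models and losses

The responses $Y_1,\dots,Y_n$ are independent. The vectors $z_i=(1,x_i^T)^T\in\mathbb R^d$, with $d=p+1\ge2$, are deterministic, and the matrix $Z$ with rows $z_i^T$ has rank $d$. The design and the true parameter $\beta^*$ may depend on $n$.

In the linear model, $Y_i=z_i^T\beta^*+\sigma\epsilon_i$, where the $\epsilon_i$ are i.i.d. from a fixed law with mean 0 and variance 1. The loss is $J(\beta)=\sum_i(Y_i-z_i^T\beta)^2/(2\sigma^2)$. The constant $\sigma^2$ only rescales the tuning parameters.

In a canonical generalized linear model (GLM), $Y_i$ has density $\exp\{yz_i^T\beta^*-\psi(z_i^T\beta^*)\}$ with respect to a fixed measure, where $\psi$ is finite on $\mathbb R$ and $\psi''>0$. The loss is $J(\beta)=\sum_i\{\psi(z_i^T\beta)-Y_iz_i^T\beta\}$. This includes logistic and Poisson regression.

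In both cases the information matrix $F=\nabla^2J(\beta^*)$ is deterministic and positive definite. Its smallest and largest eigenvalues are $m_n$ and $M_n$. Unless stated otherwise, norms and orthogonality refer to
$$\langle u,v\rangle=u^TFv,\qquad \|v\|^2=v^TFv .$$
The Euclidean norm is $|\cdot|_2$. We write $a_n\ll b_n$ when $a_n/b_n\to0$, and $a_n\asymp b_n$ when the two have the same order.

### 2.2 The penalty and its graph

Let $G=(V,E)$ be a graph on $V=\{1,\dots,p\}$. Add a vertex $\star$ joined to every $j\in V$, and set $v_\star=0$ for all $v\in\mathbb R^d$. For an edge $e=(j,\ell)$ of the enlarged graph, write $v_e=v_j-v_\ell=D_e^Tv$. Given a fixed $\gamma>0$ and the maximum likelihood (or least squares) estimator $\tilde\beta$, the Adaptive Generalized Fused-Lasso $\hat\beta$ minimizes
$$Q(\beta)=J(\beta)+\sum_e\lambda_e|\tilde\beta_e|^{-\gamma}|\beta_e|, \tag{1}$$
with the convention $\infty\cdot0=0$.

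The usual tuning takes $\lambda_e=\lambda^{(1)}$ on the edges to $\star$ and $\lambda_e=\lambda^{(2)}$ on $E$. Our two theorems allow any deterministic $\lambda_e>0$, and any simple graph on $\star$ and the $d$ coefficients.

### 2.3 The Joint Modeling penalty

In Joint Modeling, the data come from $C\ge2$ strata. Stratum $c$ has size $n_c$, design $Z_c$ and parameter $(\beta_{c,0},\dots,\beta_{c,p})$, so that $d=C(p+1)$. Each slope is joined to $\star$, with tuning $\lambda^{(1)}$. Given a connected graph $G_0$ on the strata, $(c,j)$ is joined to $(c',j)$, with tuning $\lambda^{(2)}$, whenever $c$ and $c'$ are adjacent. Viallon et al. (2013) propose the clique and the star for $G_0$.

## 3 Theoretical results

Some notation is needed first. Let $N=\{e:\beta^*_e=0\}$ be the set of *null* edges, and call the others *signal* edges. The oracle model is
$$L=\{v:v_e=0\text{ for all }e\in N\},$$
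and $\Pi$ is the orthogonal projection onto $L$. The standard error of edge $e$ is $\sigma_e=(D_e^TF^{-1}D_e)^{1/2}$, so that $|v_e|\le\sigma_e\|v\|$. Maxima over empty sets are zero. We use the following assumptions.

- **H1** For every $r>0$, $\ \sqrt d\,\sup_{\|u\|\le r\sqrt d}\|F^{-1/2}\nabla^2J(\beta^*+u)F^{-1/2}-I\|_{\rm op}\to0$.
- **H2** $\ \sqrt{\log d}\,\max_{e\notin N}\sigma_e/|\beta^*_e|\to0$.
- **H3** In the linear model, either the errors are Gaussian or $\max_iz_i^T(Z^TZ)^{-1}z_i\to0$. If $d$ is unbounded, the errors are sub-Gaussian.

None of these restricts $M_n/m_n$. H1 always holds in the linear model. In logistic and Poisson regression it follows from $d^2\max_iz_i^TF^{-1}z_i\to0$, because $|\psi'''|\le\psi''$. For fixed $d$, it is the continuity condition of Fahrmeir and Kaufmann (1985), which corresponds to AL2 in Viallon et al. (2013). For fixed $d$, H3 holds along any sequence of covariates for which $Z^TZ/n$ has a positive definite limit. For fixed $d$ and $\beta^*$, H2 holds as soon as $m_n\to\infty$.

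We say that $\hat\beta$ has the *oracle properties* if:

1. **(O1) Consistency in selection:** $\mathbb P(\operatorname{sign}\hat\beta_e=\operatorname{sign}\beta^*_e\text{ for all }e)\to1$.
2. **(O2) Asymptotic normality:** $\langle\hat\beta-\beta^*,v\rangle\to_d\mathcal N(0,1)$ for every deterministic sequence $v\in L$ with $\|v\|=1$.

For fixed $p$, O2 says that the distinct non-zero coefficients and the intercept, standardized by the information of the oracle model, are asymptotically standard normal. Given O2 and H2, recovering the signs is then equivalent to recovering $N$. Under the assumptions of Viallon et al. (2013), O1 and O2 are therefore the conclusions of their Theorem 3.

The criterion has two ingredients. The first concerns the null edges. Call *groups* the connected components of the graph that keeps all vertices and only the null edges. A *cut* is a non-empty proper subset $S$ of a group, with $\star\notin S$. Let $\partial S$ be the set of null edges with exactly one endpoint in $S$, let $1_S$ be the indicator vector of $S$, and put
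$$\operatorname{cap}(e)=\lambda_e\sigma_e^{-\gamma},\qquad \operatorname{cap}(S)=\sum_{e\in\partial S}\operatorname{cap}(e),\qquad v^S=(I-\Pi)1_S .$$
Thus $\|v^S\|$ is the standard deviation of the efficient score for detaching $S$ from its group.

The second ingredient concerns the signal edges. For $e,f\notin N$, set
$$b_e=\lambda_e\operatorname{sign}(\beta^*_e)|\beta^*_e|^{-\gamma},\qquad R_{ef}=\frac{D_e^TF^{-1}D_f}{\beta^*_e\beta^*_f},$$
and define
$$\Gamma(v)^2=\sum_{e,f\notin N}b_ev_e\,b_fv_f\exp(R_{ef}),\qquad \bar\Gamma(v)=\sum_{e\notin N}|b_ev_e| .$$
Entrywise powers of $R$ are positive semidefinite. Hence $\Gamma$ is a seminorm and, under H2,
$$\Big|\sum_{e\notin N}b_ev_e\Big|\le\Gamma(v)\le(1+o(1))\bar\Gamma(v). \tag{2}$$
The sum on the left is the leading bias term. It can cancel, for instance at the middle step of a staircase. The exponential accounts for the fluctuations of the random weights that then remain.

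We can now state the main result.

**Theorem 1.** *Let $d$ and the graph be fixed, and assume H1–H3. Then $\hat\beta$ has the oracle properties if and only if*
$$\sup_{v\in L,\ \|v\|=1}\Gamma(v)\to0 \tag{C1}$$
*and*
$$\max_{S\text{ cut}}\frac{\|v^S\|+\Gamma(v^S)}{\operatorname{cap}(S)}\to0. \tag{C2}$$
*In that case $\|\hat\beta-\hat\beta^{\rm or}\|\to0$ in probability, where $\hat\beta^{\rm or}$ minimizes $J$ over $L$.*

The proof is in Section 6.2. The criterion applies to each individual $\beta^*$, with no genericity assumption.

When $d$ grows, there can be exponentially many cuts, and a union bound over them would lose a factor $\sqrt d$. Nevertheless, comparing the cuts one at a time remains valid up to logarithms. Define
$$\alpha_n=\sup_{v\in L,\ \|v\|=1}\bar\Gamma(v),\qquad \chi_n=\max_S\frac{\|v^S\|+\bar\Gamma(v^S)}{\operatorname{cap}(S)},\qquad \chi_n^0=\max_S\frac{\|v^S\|}{\operatorname{cap}(S)} .$$

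**Theorem 2.** *Let $d\le n$ and the graph depend on $n$, and assume H1–H3.*

*(i) If $\alpha_n\to0$ and $\chi_n(\log d)^{(3+\gamma)/2}\to0$, then $\hat\beta$ has the oracle properties and $\|\hat\beta-\hat\beta^{\rm or}\|\to0$ in probability.*

*Now consider the Gaussian linear model with $\gamma\le1$. Set $\kappa=1$ if $\gamma<1$ and $\kappa=\log d$ if $\gamma=1$.*

*(ii) If $\chi_n^0/\kappa\to\infty$, the probability in O1 tends to zero.*

*(iii) If the oracle properties hold for every deterministic tuning $\lambda'_e\in[\lambda_e/4,\lambda_e]$, then $\alpha_n\to0$ and $\chi_n=O(\kappa)$.*

The proof, in Section 6.3, uses the tree decompositions that Räcke (2008) introduced for network routing.

To read the result, suppose that $\sup_{\|v\|=1}\bar\Gamma(v)\to0$, which is the analogue of $\lambda\ll\sqrt n$. Then $\chi_n=(1+o(1))\chi_n^0$. In the Gaussian model with $\gamma=1$, the estimator has the oracle properties when $\chi_n^0\ll(\log d)^{-2}$, and fails with probability tending to one when $\chi_n^0\gg\log d$.

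We return to fixed $p$ and ask how small the smallest eigenvalue may be.

**Proposition 3.** *Let $p$, $G$ and $\beta^*$ be fixed.*

*(i) Assume H1, H3 and $m_n\to\infty$. The oracle properties hold if*
$$M_n/m_n^\gamma\ll\lambda_e^2\ll m_n\quad\text{for all }e. \tag{3}$$
*Such a tuning exists whenever $M_n\ll m_n^{1+\gamma}$.*

*(ii) Let $p\ge4$ and let $G$ be arbitrary. Let $m\to\infty$ with $m^{1+\gamma}=O(n)$. For a suitable fixed $\beta^*$, there is a Gaussian linear model with $M_n\asymp n$ and $m_n\asymp m$ in which O1 fails for every choice of $(\lambda^{(1)},\lambda^{(2)})$, even one that depends on the data.*

The proof is in Section 6.4. When $m_n\asymp M_n\asymp n$, condition (3) is the tuning condition of Viallon et al. (2013), so their theorem is a special case. For $\gamma=1$ and $M_n\asymp n$, their requirement $m_n\asymp n$ is reduced to $m_n\gg\sqrt n$.

The obstruction in (ii) disappears if the weights are recomputed. Start from $L_0=\mathbb R^d$. Given $L_k$, let $\tilde\beta$ minimize $J$ over $L_k$, and minimize (1) over $L_k$. Obtain $L_{k+1}$ from $L_k$ by imposing $v_e=0$ on every edge at which this minimizer vanishes. This iterates the relaxation of Meinshausen (2007), which Viallon et al. (2013) apply once. It also extends the two-round procedure of Lee et al. (2022), whose insight is that a round removes some inactive variable even if it cannot remove them all.

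**Proposition 4.** *Let $d$ and the graph be fixed, and assume H1–H3. Take $\gamma=1$ and a common tuning $\lambda_e=\lambda$ such that $\lambda\to\infty$ and $\lambda\max_{e\notin N}\sigma_e/|\beta^*_e|\to0$. With probability tending to one, $L_k=L$ for all $k\ge d-\dim L$. The minimizer of $J$ over $L_d$ therefore has the oracle properties.*

For fixed $\beta^*$, any $1\ll\lambda\ll\sqrt{m_n}$ will do, however large $M_n$ is. The proof is in Section 6.5.

## 4 Joint modeling with unbalanced strata

Consider the linear or logistic model in the setting of Section 2.3, with $C$ and $p\ge1$ fixed. Assume that the covariates are bounded, that the eigenvalues of each $Z_c^TZ_c/n_c$ are bounded away from zero, and that $\underline n=\min_cn_c\to\infty$.

A path of $G_0$ is *induced* if no other edge joins two of its vertices. Define
$$\rho_n=\max_\pi\frac{\min(n_a,n_b)}{\min_{c\in\pi}n_c^\gamma},$$
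where $\pi$ ranges over the induced paths, and $a\ne b$ are the endpoints of $\pi$.

**Proposition 5.** *In this setting, a deterministic tuning gives the oracle properties at every fixed $\beta^*$ if and only if*
$$\max_cn_c^{1-\gamma}\ll(\lambda^{(1)})^2\ll\underline n\qquad\text{and}\qquad\rho_n\ll(\lambda^{(2)})^2\ll\underline n .$$

The proof is in Section 6.6. Take $\gamma=1$. In a clique the induced paths are single edges, so $\rho_n=1$ and every imbalance is allowed. Any other connected graph contains an induced path $a,c,b$. Sizes $n_c=\underline n$ and $n_a=n_b=\underline n^2$ then leave no admissible tuning.

For a star with $C\ge3$ and reference stratum 1, we get $\rho_n=\max(1,n'/n_1)$, where $n'$ is the second largest size among the other strata. If the reference is the smallest stratum, an admissible tuning exists exactly when $n_1\gg\sqrt{n'}$.

## 5 Discussion

The adaptive weights are governed by the standard errors $\sigma_e$, whereas the noise they must resist has size $\|v^S\|$. In fixed dimension, a positive definite limit of $F/n$ makes these two scales reciprocal. Collinearity and imbalance separate them, and Theorem 1 says exactly how much separation is tolerated. This limitation belongs to the estimator: thresholding the ratios $|\tilde\beta_e|/\sigma_e$ and refitting does not suffer from it.

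Several questions remain. For growing $p$, our conditions leave a logarithmic gap, and the converse is proved only for Gaussian errors and $\gamma\le1$. The case $p\ge n$ needs another initial estimator and is not treated. Finally, as with other oracle results, nothing is claimed uniformly over parameters whose non-zero contrasts are comparable to their standard errors (Leeb and Pötscher, 2008).

## 6 Appendix

### 6.1 Preliminary results

Set $\xi=-F^{-1}\nabla J(\beta^*)$. Then $\langle\xi,v\rangle$ has mean zero and variance $\|v\|^2$, and $\mathbb E\|\xi\|^2=d$. Stochastic orders of vectors refer to $\|\cdot\|$. We use three standard facts.

**(F1)** For deterministic unit vectors $v$, $\langle\xi,v\rangle\to_d\mathcal N(0,1)$. The maximum of $|\langle\xi,v\rangle|$ over at most $d^2$ deterministic vectors of norm at most one is $O_P(\sqrt{\log d})$.

In the linear model, this follows from H3, Lindeberg's theorem and the sub-Gaussian maximal inequality (Chebyshev's inequality if $d$ is bounded). In a GLM, H1 gives
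$$\log\mathbb E\exp(t\langle\xi,v\rangle)=J(\beta^*+tv)-J(\beta^*)-t\nabla J(\beta^*)^Tv=(1+o(1))t^2/2,$$
uniformly over unit $v$ and $|t|\le r\sqrt d$. Fixed $t$ gives the first claim, and a Chernoff bound at $t=\pm\sqrt{\log d}$ gives the second.

**(F2)** We have $\nabla J(\beta^*+u)^Tv=\langle u-\xi+\Delta(u),v\rangle$, where $\sup_{\|u\|\le r\sqrt d}\|\Delta(u)\|\to0$ for each $r$.

This follows by integrating H1. In the linear model, $\Delta=0$.

**(F3)** Let $L'$ be a deterministic subspace with projection $\Pi'$, and let $\tau$ be a random linear form of norm $o_P(1)$ on $L'$. With probability tending to one, $J(\beta^*+u)+\tau(u)$ has a minimizer over $L'$, and it equals $\Pi'\xi+o_P(1)$. If a penalty $\sum_ew_e|u_e|$ with $w_e\in[0,\infty]$ is added, the minimizer is still $O_P(\sqrt d)$.

Indeed, on the sphere $\|u\|=r\sqrt d$, the outward derivative is at least $r\sqrt d-\|\xi\|-o_P(1)$. This is positive with arbitrarily high probability for large $r$, and the penalty is non-decreasing along rays. By convexity the minimizer lies inside the sphere. Without the penalty, stationarity and (F2) give the expansion.

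In particular, $\eta=\tilde\beta-\beta^*=\xi+o_P(1)$ and $\hat\beta^{\rm or}-\beta^*=\Pi\xi+o_P(1)$. Since $(\Pi'\xi)_e=\langle\xi,\Pi'F^{-1}D_e\rangle$ and $\|F^{-1}D_e\|=\sigma_e$, fact (F1) gives
$$\max_e|u_e|/\sigma_e=O_P(\sqrt{\log d})\quad\text{whenever }u=\Pi'\xi+o_P(1). \tag{4}$$
By H2, the ratios $\zeta_e=\eta_e/\beta^*_e$, $e\notin N$, therefore tend to zero uniformly in probability. We work on the event where $\tilde\beta$ exists and all $|\zeta_e|<1$. There, $Q$ is strictly convex and coercive, so $\hat\beta$ is well defined. Put
$$T(v)=\sum_{e\notin N}b_ev_e(1+\zeta_e)^{-\gamma},\qquad W(v)=\sum_{e\in N}\lambda_e|\eta_e|^{-\gamma}|v_e|,\qquad\Phi(v)=\langle\eta,v\rangle-T(v).$$
For every cut,
$$W(v^S)=W(1_S)=\sum_{e\in\partial S}\operatorname{cap}(e)\,|\eta_e/\sigma_e|^{-\gamma}. \tag{5}$$

The next lemma is the cut form of the known flow conditions for fused penalties (Höfling, 2010).

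**Lemma 6.** *Let $u\in L$ be such that $\beta^*+u$ has the true signs on the signal edges. Set $\Lambda(v)=-\nabla J(\beta^*+u)^Tv-T(v)$. The following are equivalent:*

*(a) $\hat\beta=\beta^*+u$;*

*(b) $|\Lambda(v)|\le W(v)$ for all $v$;*

*(c) $\Lambda=0$ on $L$, and $|\Lambda(v^S)|\le W(1_S)$ for every cut $S$.*

*Proof.* The derivative of $Q$ at $\beta^*+u$ in direction $v$ is $W(v)-\Lambda(v)$, so (a) and (b) are equivalent. Since $W=0$ on $L$, (b) implies (c).

Assume (c). Subtracting an element of $L$ from $v$, we may suppose that $v$ vanishes at some vertex of each group, namely $\star$ in the group of $\star$. Then
$$v=\sum_{K\text{ group}}\int_0^\infty\big(1_{K\cap\{v>t\}}-1_{K\cap\{v<-t\}}\big)\,dt,$$
and every non-empty set in this formula is a cut. A null edge $e$ lies on the boundaries of these sets for a total length $|v_e|$ of values of $t$. Integrating $|\Lambda(1_S)|\le W(1_S)$ gives (b). ∎

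Sufficiency follows from a primal-dual witness argument, as in Wainwright (2009).

**Lemma 7.** *Suppose that*
$$\sup_{v\in L,\ \|v\|=1}|T(v)|=o_P(1)\quad\text{and}\quad\max_S\frac{|\langle\xi,v^S\rangle|+\|v^S\|+|T(v^S)|}{W(1_S)}=o_P(1).$$
*Then $\hat\beta$ has the oracle properties, and $\hat\beta-\hat\beta^{\rm or}=o_P(1)$.*

*Proof.* Let $u$ minimize $J(\beta^*+u)+T(u)$ over $L$. By (F3), $u=\Pi\xi+o_P(1)$. By (4) and H2, $\beta^*+u$ has the true signs with probability tending to one. By construction, $\Lambda=0$ on $L$. Since $u\perp v^S$, (F2) gives
$$\Lambda(v^S)=\langle\xi-\Delta(u),v^S\rangle-T(v^S).$$
Hence (c) holds with probability tending to one, and then $\hat\beta=\beta^*+u$. Property O2 follows from (F1). ∎

For necessity, suppose that $\hat\beta$ has all the true signs. Then $u=\hat\beta-\beta^*\in L$. With $\omega=\xi-\eta-\Delta(u)$, Lemma 6 gives
$$\langle u,v\rangle=\Phi(v)+\langle\omega,v\rangle\quad\text{for }v\in L, \tag{6}$$
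$$|\Phi(v)+\langle\omega,v\rangle|\le W(v)\quad\text{for }v\perp L. \tag{7}$$
In the linear model $\omega=0$, and these relations hold for data-dependent tunings too. In general, $\omega=o_P(1)$ if $u=O_P(\sqrt d)$.

### 6.2 Proof of Theorem 1

By passing to subsequences, we may assume that $N$ does not depend on $n$. Set $g=F^{1/2}\eta$. By (F1), $g\to_dU\sim\mathcal N(0,I_d)$. The key step is to show that $T(v)$ has exact order $\Gamma(v)$ and cannot cancel the score.

**Lemma 8.** *Let $v=v_n\ne0$ be deterministic, and set $s=\|v\|+\Gamma(v)$. Then $T(v)=O_P(\Gamma(v))$. Moreover, every subsequence has a further subsequence along which*
$$F^{1/2}v/s\to a\qquad\text{and}\qquad\Phi(v)/s=\phi(g)+o_P(1),$$
*for some $a\in\mathbb R^d$ and some non-zero polynomial $\phi$. This polynomial satisfies $\mathbb E\phi(U)^2\ge|a|_2^2$, with equality only if $\Gamma(v)/s\to0$.*

*Proof.* If there is no signal edge, take $\phi(x)=a^Tx$. Otherwise, let $k_0$ be the square of the number of signal edges. All sums over edges below run over signal edges.

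Put $r_e=F^{-1/2}D_e/\beta^*_e$. Then $\zeta_e=r_e^Tg$, $R_{ef}=r_e^Tr_f$ and, by H2, $|r_e|_2\to0$. We have $T(v)=f_n(g)$, where
$$f_n(x)=\sum_eb_ev_e(1+r_e^Tx)^{-\gamma}=\sum_{k\ge0}\binom{-\gamma}{k}h_k(x),\qquad h_k(x)=\sum_eb_ev_e(r_e^Tx)^k .$$
The expansion is valid on any fixed compact set for large $n$. The homogeneous polynomial $h_k$ corresponds to the symmetric tensor $\sum_eb_ev_er_e^{\otimes k}$. The Euclidean norm $t_k$ of this tensor satisfies
$$t_k^2=\sum_{e,f}b_ev_eb_fv_fR_{ef}^k,\qquad\Gamma(v)^2=\sum_{k\ge0}t_k^2/k! .$$

*Truncation.* Consider any sequence $y_k=\sum_{i\le k_0}\nu_iq_i^k$, and suppose that $\delta=\prod_i(1+|q_i|)-1\le1$. The sequence obeys the linear recurrence with characteristic polynomial $\prod_i(X-q_i)$. Thus $|y_k|\le\delta\max_{k-k_0\le j<k}|y_j|$ for $k\ge k_0$, and by induction
$$|y_k|\le\delta^{\lfloor k/k_0\rfloor}\max_{j<k_0}|y_j|. \tag{8}$$
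Applied to $y_k=t_k^2$, this gives $\Gamma(v)\asymp\max_{k<k_0}t_k$. Next apply it to $y_k=h_k(x)$, padded with zero terms. Here $\delta\to0$ uniformly on compact sets, and the binomial coefficients grow at most polynomially. Therefore
$$f_n(x)=\sum_{k<k_0}\binom{-\gamma}{k}h_k(x)+o(\Gamma(v))$$
uniformly on compact sets.

No binomial coefficient vanishes, so the coefficient vector of this polynomial has norm of exact order $\Gamma(v)$. This proves $T(v)=O_P(\Gamma(v))$. By compactness, along a subsequence $F^{1/2}v/s\to a$ and $-f_n/s\to\Psi$ locally uniformly. Here $\Psi$ is a polynomial, and $\Psi=0$ only if $\Gamma(v)/s\to0$. Set $\phi(x)=a^Tx+\Psi(x)$.

*Absence of cancellation.* Since $r_e^TF^{1/2}v=v_e/\beta^*_e$ and $b_e/\beta^*_e>0$, the derivative of $-f_n$ in direction $F^{1/2}v$ is
$$\gamma\sum_e\frac{b_e}{\beta^*_e}\,v_e^2\,(1+r_e^Tx)^{-\gamma-1}\ge0. \tag{9}$$
In the limit, $\Psi(x+ta)\ge\Psi(x)$ for all $x$ and all $t\ge0$. Stein's identity then gives $\mathbb E[(a^TU)\Psi(U)]=\mathbb E[a^T\nabla\Psi(U)]\ge0$. Hence
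$$\mathbb E\phi(U)^2\ge|a|_2^2+\mathbb E\Psi(U)^2 .$$
The right side is positive, because $\Psi=0$ forces $|a|_2=1$. The remaining claims follow. ∎

**Sufficiency.** Apply the bound $T(v)=O_P(\Gamma(v))$ to an orthonormal basis of $L$ and to the finitely many vectors $v^S$. Also, $\langle\xi,v^S\rangle=O_P(\|v^S\|)$, and $\operatorname{cap}(S)/W(1_S)=O_P(1)$ by (4) and (5). So (C1) and (C2) imply the hypotheses of Lemma 7.

**Necessity of (C1).** Assume O1 and O2. Then $\hat\beta-\beta^*=O_P(1)$, and so $\omega=o_P(1)$. Let $v$ be a unit vector of $L$ that maximizes $\Gamma$. By (6) and O2, $\Phi(v)\to_d\mathcal N(0,1)$.

Along a subsequence given by Lemma 8, $1/s\to|a|_2$. Therefore $\phi(U)$ has law $\mathcal N(0,|a|_2^2)$, and equality holds in the lemma. Thus $\Gamma(v)/(1+\Gamma(v))\to0$. Every subsequence has such a further subsequence, so (C1) holds.

**Necessity of (C2).** Assume O1 and O2, and suppose that (C2) fails. Along a subsequence, a fixed cut $S$ satisfies $\operatorname{cap}(S)\le Bs$, where $v=v^S$, $s=\|v\|+\Gamma(v)$ and $B$ is a constant. Extract further, so that Lemma 8 applies and each Euclidean unit vector $F^{-1/2}D_e/\sigma_e$ has a limit $\theta_e$. By (5) and (7), with probability tending to one,
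$$|\phi(g)+o_P(1)|\min_{e\in\partial S}|\eta_e/\sigma_e|^\gamma\le B .$$
By the portmanteau theorem,
$$|\phi(x)|\min_{e\in\partial S}|\theta_e^Tx|^\gamma\le B$$
for almost every $x$, and hence for every $x$ by continuity. Choose $x$ at which $\phi$ and all the $\theta_e^Tx$ are non-zero. The non-zero polynomial $t\mapsto\phi(tx)$ stays away from zero as $t\to\infty$, while the minimum grows like $t^\gamma$. This is a contradiction. ∎

### 6.3 Proof of Theorem 2

We use the following theorem of Räcke (2008), in the form given by Williamson and Shmoys (2011, Section 15.2).

*Let a connected graph have $k\ge2$ vertices and positive capacities. There exist trees $\mathcal T_i$ on the same vertices, probabilities $\mu_i$, and, for each edge $xy$ of $\mathcal T_i$, a path $\pi_i(xy)$ from $x$ to $y$ in the graph, such that for every edge $e$ of the graph*
$$\sum_i\mu_i\sum_{xy\in\mathcal T_i:\ e\in\pi_i(xy)}\operatorname{cap}(S_i(xy))\le B_0\operatorname{cap}(e)\log k. \tag{10}$$
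*Here $B_0$ is universal, $S_i(xy)$ is either component of $\mathcal T_i$ after deleting $xy$, and its capacity is computed in the graph.*

**(i)** Apply this theorem to each group with at least two vertices. Root its trees at a fixed vertex, namely $\star$ in the group of $\star$. For a tree edge with child $x$ and parent $y$, take $S_i(xy)$ to be the component containing $x$. This is a cut.

By telescoping, on the group, $v$ equals its value at the root plus $\sum_{xy\in\mathcal T_i}(v_x-v_y)1_{S_i(xy)}$. Moreover $v_x-v_y=\sum_{e\in\pi_i(xy)}\pm v_e$, with signs that do not depend on $v$. Average over $i$, sum over the groups, and apply $I-\Pi$. This gives
$$(I-\Pi)v=\sum_{e\in N}v_e\,y^e,\qquad y^e=\sum_i\mu_i\sum_{xy\in\mathcal T_i:\ e\in\pi_i(xy)}\pm v^{S_i(xy)} .$$
The vectors $y^e$ are deterministic, and there are at most $d^2$ of them. By (10), $\|y^e\|\le B_0\chi_n^0\operatorname{cap}(e)\log(d+1)$. Taking $v=1_S$ and using (F1), we obtain
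$$\max_S\frac{|\langle\xi,v^S\rangle|}{\operatorname{cap}(S)}\le\max_{e\in N}\frac{|\langle\xi,y^e\rangle|}{\operatorname{cap}(e)}=O_P\big(\chi_n^0(\log d)^{3/2}\big).$$
By (4) and (5), $\max_S\operatorname{cap}(S)/W(1_S)=O_P((\log d)^{\gamma/2})$. Finally, with probability tending to one, $|T(v)|\le2\bar\Gamma(v)$ for all $v$. Lemma 7 now applies.

**(ii)** Here $\eta=\xi$ is Gaussian, and each $U_e=\eta_e/\sigma_e$ is standard normal. We first show that, for any deterministic sequence of cuts,
$$W(1_S)=O_P(\kappa\operatorname{cap}(S)). \tag{11}$$
For $\gamma<1$, this follows from (5) and $\mathbb E|U_e|^{-\gamma}<\infty$. For $\gamma=1$, fix $0<\varepsilon<1$. All the $|U_e|$ exceed $\varepsilon/d^2$ with probability at least $1-\varepsilon$, and
$$\mathbb E\big[|U_e|^{-1};\,|U_e|>\varepsilon/d^2\big]\le1+\log(d^2/\varepsilon).$$
Markov's inequality gives (11).

Let $S$ attain $\chi_n^0$ and set $v=v^S$. Write $\eta=tv/\|v\|+\eta^\perp$, where $t\sim\mathcal N(0,1)$ is independent of $\eta^\perp$. Given $\eta^\perp$, the conditions $|\zeta_e|<1$ define an interval of values of $t$. By the computation in (9), $\Phi(v)$ increases on this interval with slope at least $\|v\|$. Hence, for all $x>0$,
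$$\mathbb P\big(|\Phi(v)|\le x\|v\|,\ \max_e|\zeta_e|<1\big)\le x .$$
By (11), $W(v)=o_P(\|v\|)$. So the necessary condition (7) has probability tending to zero.

**(iii)** Fix a deterministic $v$. Replacing $v$ by $-v$ if needed, assume that the signal edges with $b_ev_e>0$ carry at least half of $\bar\Gamma(v)$. Divide $\lambda_e$ by 4 on the other signal edges. With this tuning, and with $\bar\Gamma$ still defined by the original one, we have with probability tending to one
$$T(v)\ge\bar\Gamma(v)/4,\qquad\text{so that}\qquad\Phi(v)\le\langle\eta,v\rangle-\bar\Gamma(v)/4 .$$

First let $v\in L$ be a unit vector attaining $\alpha_n$. By (6),
$$\mathbb P(\langle\hat\beta-\beta^*,v\rangle\le0)\ge\mathbb P(\mathcal N(0,1)\le\alpha_n/4)-o(1),$$
so O2 forces $\alpha_n\to0$.

Next let $v=\pm v^S$, where $S$ attains $\chi_n$. The event $\langle\eta,v\rangle\le-\|v\|$ has probability above $0.15$. By O1 and (7), $W(1_S)\ge\chi_n\operatorname{cap}(S)/4$ with probability at least $0.15-o(1)$. By (11), $\chi_n=O(\kappa)$. ∎

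### 6.4 Proof of Proposition 3

Write $\bar\lambda=\max_e\lambda_e$.

**(i)** We have $\sigma_e\le(2/m_n)^{1/2}$, so H2 holds. By (2), $\Gamma(v)=O(\bar\lambda m_n^{-1/2}\|v\|)=o(\|v\|)$ uniformly in $v$. Furthermore,
$$\|v^S\|\le\|1_S\|\le(dM_n)^{1/2},\qquad\operatorname{cap}(S)\ge(m_n/2)^{\gamma/2}\min_e\lambda_e .$$
Conditions (C1) and (C2) follow from (3).

**(ii)** If $E\neq\emptyset$, label the vertices so that 1 and 2 are adjacent. Take $\beta^*_1=1$, $\beta^*_2=2$ and all other coefficients zero. Then $L$ is spanned by coordinates 0, 1 and 2, and $\bar\lambda$ is attained on a signal edge.

Choose a Euclidean orthonormal basis $w^1,\dots,w^d$ as follows. Let $w^1=\beta^*/\sqrt5$. Let $w^2$ and $w^3$ be supported on $\{3,\dots,p\}$, with the entries of $w^2$ on this set distinct and non-zero. Let $w^d$ be the intercept direction. Write $x_k$ for the coordinates in this basis, set $\varepsilon=(m/n)^{1/2}\to0$, and define $F$ by
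$$\|v\|^2=mx_1^2+mx_2^2+n(x_3+\varepsilon x_1)^2+n\sum_{k>3}x_k^2 .$$
The block in $(x_1,x_3)$ has determinant $mn$ and trace $n+2m$, so $m_n\asymp m$ and $M_n\asymp n$. Also $F_{00}=n$ and $F_{0j}=0$ for $j\ge1$. Thus, for $n>p$, $F=Z^TZ$ for a design with an intercept and centered covariates. Take Gaussian errors with $\sigma=1$.

Let $v=\varepsilon w^3-w^1/2$. For $u\in L$ we have $\langle u,v\rangle=(-m/2+n\varepsilon^2/2)x_1(u)=0$, so (7) applies to $v$. Below, $B_1$ and $B_2$ are positive constants that do not depend on the tuning. Since $\tilde\beta$ is consistent, with probability tending to one and for all tunings at once,
$$-T(v)=\sum_{e\notin N}\lambda_e|\tilde\beta_e|^{-\gamma}\big(|w^1_e|/2-\varepsilon\operatorname{sign}(\beta^*_e)w^3_e\big)\ge B_1\bar\lambda .$$

The variable $U_2=\sqrt m\,x_2(\eta)$ is standard normal and independent of $\langle\eta,v\rangle$. For $k\ge3$, $x_k(\eta)=O_P(n^{-1/2})$. On a null edge, $w^1_e=0$ and $w^2_e\ne0$, so $\sqrt m\,\eta_e=w^2_eU_2+o_P(1)$. Fix $t>0$. On $\{U_2>t\}$, outside an event of vanishing probability,
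$$W(v)\le B_2\bar\lambda\,\varepsilon m^{\gamma/2}t^{-\gamma}.$$
The factor $\varepsilon m^{\gamma/2}=(m^{1+\gamma}/n)^{1/2}$ is bounded. So this bound is below $B_1\bar\lambda$ for a large fixed $t$. If in addition $\langle\eta,v\rangle>0$, then (7) fails for every tuning. This happens with probability at least $\mathbb P(U_2>t)/2-o(1)$. ∎

### 6.5 Proof of Proposition 4

Assume again that $N$ is constant. Only finitely many subspaces $L'\supseteq L$ are defined by edge constraints. It therefore suffices to fix one and show that, with probability tending to one, a round started at $L'$ constrains no signal edge and, if $L'\ne L$, lowers the dimension.

Let $N'$ be the set of null edges that do not vanish identically on $L'$. Redefine $\eta$, $T$ and $W$ from the minimizer of $J$ over $L'$. By (F3), $\eta=\Pi'\xi+o_P(1)$. The condition on $\lambda$ gives $\sup_{\|v\|=1}|T(v)|=o_P(1)$. By (F3) again, the minimizer $u$ of $J(\beta^*+u)+T(u)+W(u)$ over $L'$ is $O_P(1)$.

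By H2, $\beta^*+u$ has the true signs on the signal edges with probability tending to one. It is then a local, hence the global, minimizer of (1) over $L'$. So no signal edge is constrained.

Suppose now that $L'\ne L$, and let $A$ be the event that $u_e\ne0$ for all $e\in N'$. On $A$ the corresponding weights are finite. Stationarity gives, uniformly over $v\in L'$,
$$\langle\eta-u,v\rangle+o_P(1)\|v\|=\lambda\sum_{e\in N'}\operatorname{sign}(u_e)\frac{v_e}{|\eta_e|}.$$
For $v=\eta$, the left side is $O_P(1)$ and the right side is an integer multiple of $\lambda\to\infty$. The right side therefore vanishes, outside an event of vanishing probability. For $v=u$, the right side is $W(u)$. Subtracting the two equations gives
$$\|\eta-u\|^2+W(u)=o_P(1)\quad\text{on }A .$$

Take $e\in N'$ and let $\sigma'_e=\sup\{|v_e|:v\in L',\ \|v\|=1\}>0$. We have
$$|\eta_e|\le|u_e|+\sigma'_e\|\eta-u\|\le|\eta_e|W(u)/\lambda+\sigma'_e\|\eta-u\| .$$
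Hence $\eta_e/\sigma'_e=o_P(1)$ on $A$. But $\eta_e/\sigma'_e\to_d\mathcal N(0,1)$ by (F1), so $\mathbb P(A)\to0$.

Finally, $\hat\beta^{\rm or}$ has the oracle properties by (F1), (4) and H2. ∎

### 6.6 Proof of Proposition 5

For each fixed $\beta^*$ we have $\|v\|^2\asymp\sum_{c,j}n_cv_{c,j}^2$, and H1–H3 hold. Give vertex $(c,j)$ the size $n_c$, and give $\star$ infinite size. Let $n(S)$ be the largest size in $S$. Then $\sigma_e^{-2}$ has the order of the smaller size at the two ends of $e$. For a cut $S$ of a group $K$,
$$\|v^S\|^2=\min_{u\in L}\|1_S-u\|^2\asymp\min\{n(S),n(K\setminus S)\}. \tag{12}$$

**Sufficiency.** The upper bounds on the tuning give $\Gamma(v)=o(\|v\|)$ uniformly, as in Section 6.4. It remains to check that $\operatorname{cap}(S)\gg\|v^S\|$.

If $\star\in K$, every vertex of $S$ is a zero slope and has a null edge to $\star$. So $\operatorname{cap}(S)$ is at least of order $\lambda^{(1)}n(S)^{\gamma/2}\gg n(S)^{1/2}$.

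Otherwise, $K$ lies in one copy of $G_0$, and all edges between its vertices are null. Take a shortest path $\pi$ in $K$ from a largest vertex of $S$ to a largest vertex of $K\setminus S$. This path is induced and contains an edge of $\partial S$. So $\operatorname{cap}(S)^2$ is at least of order
$$(\lambda^{(2)})^2\min_{c\in\pi}n_c^\gamma\ge\frac{(\lambda^{(2)})^2}{\rho_n}\min\{n(S),n(K\setminus S)\}\gg\|v^S\|^2 .$$

**Necessity.** We apply Theorem 1 to three types of parameter.

First take $\beta^*=v=1_{\{(c,1)\}}$. By (2), $\Gamma(v)\ge\lambda^{(1)}+\lambda^{(2)}$. So (C1) forces both tuning parameters to be $o(\sqrt{n_c})$, for every $c$.

Next let $\beta^*$ be the indicator of $\{(c',1):c'\ne c\}$. The only boundary edge of the cut $\{(c,1)\}$ is its edge to $\star$. So (C2) and (12) give $\lambda^{(1)}n_c^{\gamma/2}\gg\sqrt{n_c}$.

Finally let $\beta^*$ be the indicator of $\pi\times\{1\}$, where $\pi$ is an induced path with endpoints $a$ and $b$. This set is a group whose null edges form a path. Deleting a path edge at a smallest vertex gives a cut that separates $a$ from $b$, with capacity of order $\lambda^{(2)}\min_{c\in\pi}n_c^{\gamma/2}$. By (C2) and (12), $(\lambda^{(2)})^2\min_{c\in\pi}n_c^\gamma\gg\min(n_a,n_b)$. There are finitely many such paths, so $(\lambda^{(2)})^2\gg\rho_n$. ∎
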